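# Learning Correlated Equilibria at the Square-Root Rate Using Conditional Sampled Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies internal regret in repeated games for players who do not compute fixed points. We present a conditional version of sampled fictitious play. At each step a player either repeats the last action or best responds to a random half of the past steps at which this action was played. The algorithm has no parameters and needs no bound on the payoffs. If all players use it, each has swap regret of order $\sqrt T$ up to logarithmic factors, even when the payoff functions vary in time in an arbitrary way fixed in advance. The known analyses of procedures of this type give the order $T^{9/10}$, and we prove that the regret matching procedure of Hart and Mas-Colell cannot do better than $T^{2/3}$ in this model. A version of our algorithm with several revisions per step attains the square-root rate against arbitrary opponents. These results answer a question of Li and Tewari.

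## 1 Introduction

A player in a repeated game has small *external* regret if no constant action would have earned much more than the actions actually played. The player has small *internal*, or *swap*, regret if the same is true separately on each set of steps where one action was played. It is the second property that leads to correlated equilibrium. Algorithms with this property were constructed by Foster and Vohra [9], Stoltz and Lugosi [20], Blum and Mansour [4] and others; see the book [6]. With $N$ actions and payoffs in $[0,1]$, swap regret $O(\sqrt{NT\ln N})$ is attainable in $T$ steps. At each step these algorithms form a stochastic matrix and compute its stationary distribution.

For external regret much simpler rules are available. Hannan [11] and Kalai and Vempala [14] add a random perturbation to the cumulative payoffs and choose the leader. In *sampled fictitious play* the perturbation comes from the data: the player keeps each past step with probability $1/2$ and best responds to the sample. Li and Tewari [15] proved that this rule has expected external regret
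$$O\big(N^2\sqrt{T\ln\ln T}\big).$$
They observed that the general conversions to internal regret need the probability distribution of the sampled best response, which the player does not have. They posed the problem of finding a simple sampling procedure with small internal regret [15, Section 3].

A natural way to avoid the stationary distribution is to make one move of the Markov chain per step. The best known rule of this type is the regret matching procedure of Hart and Mas-Colell [12]. If all players use it, the empirical distribution of play approaches the set of correlated equilibria. The estimates in their proof give regret of order $T^{9/10}$. Cahn [5] extended the convergence theorem to other switching rules, including a conditional form of smooth fictitious play. Greenwald, Li and Schudy [10] obtained the order $T^{9/10}$ for an algorithm that makes one power iteration per step, and better rates with more computation.

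The algorithms of [7] and [19] also avoid fixed points, but their average regret decreases only logarithmically in $T$. Regret polylogarithmic in $T$ is possible when the players compute fixed points and observe exact expected payoffs [1]. We know of no earlier square-root bound for a procedure that makes one Markov move per step.

We analyze the following rule. The player tosses a fair coin. On heads the current action is repeated. On tails the player best responds to a random half of the past steps at which the current action was played.

A simple example shows that the coin is needed. Let two players of Rock–Paper–Scissors start from Rock and revise at every step. With positive probability no sample is ever empty. Then both players cycle through Rock, Paper, Scissors together, and their regrets grow linearly.

We show in Theorem 1 that, when $n$ players use this rule, each of them has, with probability at least $1-\eta$, swap regret at most
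$$CnN^5\ln^2(NT)\sqrt{\Big(H_T+\ln\frac1\eta\Big)\sum_{t=1}^T b_t^2}.$$
Here $b_t$ is the range of the payoffs at step $t$, and $H_T=O(\ln T)$ in any fixed game. In particular, the empirical distribution of play in a fixed game is an $O(T^{-1/2}\ln^{5/2}T)$-correlated equilibrium.

Proposition 1 of Section 2 shows that regret matching does not satisfy such a bound. Against a fixed sequence of payoffs its regret can be of order $T^{2/3}$.

At the end of Section 3 we consider opponents who react to the player in an arbitrary way. Theorem 2 gives the square-root rate in this case, using fewer than $\sqrt t$ revisions at step $t$.

The main difficulty is that the players' Markov chains may mix arbitrarily slowly and may be reducible. We use the Poisson equation method of stochastic approximation [3], which was applied to games under mixing conditions by Benaïm and Raimond [2]. Our estimates need no such conditions. They require only that the transition probabilities change slowly in *relative* terms, and we prove that sampling has this property.

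In Section 4 we apply the same estimates to two other procedures. We improve the bound for regret matching to $T^{3/4}\ln T$. We also show that one power iteration per step is enough for the square-root rate in the algorithm of Blum and Mansour.

## 2 Repeated games and procedures with one move per step

There are $n\ge1$ players, each with actions $1,\dots,N$, where $N\ge2$. At step $t$ they simultaneously choose a profile $\mathbf a_t=(a_{t,1},\dots,a_{t,n})$. Player $p$ has a payoff function $u_{t,p}$ with values in $[0,b_t]$. After the step this player observes the vector
$$g_{t,p}(j)=u_{t,p}(j,\mathbf a_{t,-p}),\qquad j=1,\dots,N.$$

The functions $u_{t,p}$ and the numbers $b_t$ are fixed in advance and unknown to the players. The case where they do not depend on $t$ is called a *fixed game*. The case $n=1$ is learning against an oblivious opponent. We omit the index $p$ when discussing one player. Throughout, $T\ge2$, and $C$ denotes absolute constants.

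Define
$$R_T(i,j)=\sum_{t\le T:\ a_t=i}\big(g_t(j)-g_t(i)\big),\qquad R_T=\sum_{i=1}^N\max_jR_T(i,j).$$
The number $R_T$ is the *swap regret*. It bounds both the external regret and the internal regret $\max_{i,j}R_T(i,j)$. In a fixed game, if $R_T\le\epsilon T$ for all players, then the empirical distribution of $\mathbf a_1,\dots,\mathbf a_T$ is an $\epsilon$-correlated equilibrium. Already for $n=1$, $N=2$ and payoffs in $\{0,1\}$, every algorithm has worst-case expected regret $\Omega(\sqrt T)$; see [6].

Put
$$v_T=\sum_{t=1}^Tb_t,\qquad V_T=\sum_{t=1}^Tb_t^2.$$
Let $H_T\ge1$ be any number such that, for each player and each possible history, the vectors $\sum_{t\in S}g_t$ with $S\subseteq\{1,\dots,T\}$ take at most $e^{H_T}$ distinct values. In a fixed game a player sees at most $N^{n-1}$ distinct vectors $g_t$, so we can take
$$H_T=N^{n-1}\ln(T+1).\tag{1}$$
For integer payoffs we can take
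$$H_T=N\ln(v_T+2).\tag{2}$$
These quantities are used only in the analysis.

A stochastic matrix is called *lazy* if all its diagonal entries are at least $1/2$. We consider procedures of the following form.

**Procedure with one move per step.**

Choose $a_1$ arbitrarily.

FOR $t=1,2,\dots$

> Play $a_t$ and observe $g_t$.
>
> Form a lazy matrix $P_t$ determined by the history up to and including step $t$.
>
> Draw $a_{t+1}$ from $P_t(a_t,\cdot)$ using fresh private randomness.

ENDFOR

For payoffs in $[0,1]$, *regret matching* [12] is the procedure with
$$P_t(i,j)=\frac{R_t(i,j)^+}{\mu t}\quad(j\ne i),\tag{3}$$
where $x^+=\max(x,0)$ and $\mu\ge2(N-1)$ is a parameter. The next proposition shows that it does not attain the square-root rate.

**Proposition 1.** *Let $n=1$ and $N=2$. For all sufficiently large $T$ there is a sequence $g_1,\dots,g_T\in\{0,1\}^2$ on which regret matching satisfies $E(R_T^2)\ge T^{4/3}/4$.*

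*Proof.* It is enough to obtain this bound at some step not later than $T$, since all subsequent payoffs can be set to zero.

Put $\ell=\lceil T^{2/3}\rceil$, $t_0=1$ and $t_k=(2k-1)\ell+1$ for $k\ge1$. Choose payoffs such that
$$\xi_t=g_t(2)-g_t(1)=(-1)^k\quad\text{for }t_k\le t<t_{k+1}.$$
Write $x_t=R_t(1,2)$, $y_t=R_t(2,1)$ and $q_t=\Pr\{a_t=2\}$. Then $x_t-y_t=\xi_1+\dots+\xi_t$. For $k\ge1$ this equals $(-1)^{k+1}\ell$ at $t=t_k-1$.

The player leaves an action only when its regret is positive, and this regret does not change until the action is played again. Hence $a_{t+1}=1$ implies $y_t\ge0$, and $a_{t+1}=2$ implies $x_t\ge0$. It follows that $R_{t_k-1}\ge\ell$ if $k$ is odd and $a_{t_k}=1$, or if $k\ge2$ is even and $a_{t_k}=2$.

Let $m$ be the largest index with $t_m-1\le T$. If one of these events with $k\le m$ has probability at least $1/4$, we are done. Otherwise
$$(-1)^k(q_{t_{k+1}}-q_{t_k})\ge\tfrac12,\qquad1\le k<m.$$

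Let $\Phi_t=(x_t^+)^2+(y_t^+)^2$, so that $\Phi_t\le R_t^2$. The inequality $(x^+)^2-((x-r)^+)^2\ge2x^+r-r^2$ and (3) give
$$E(\Phi_t-\Phi_{t-1})\ge2\mu t\,\xi_t(q_{t+1}-q_t)-1.$$
We also have the identity
$$\sum_{t=a}^{b-1}t(q_{t+1}-q_t)=a(q_b-q_a)+\sum_{t=a+1}^{b-1}(q_b-q_t).$$
So for $1\le k<m$ the steps $t_k\le t<t_{k+1}$ increase $E\Phi$ by at least $2\mu(t_k/2-2\ell)-2\ell\ge\mu(t_k-5\ell)$. Summing over $k$,
$$E\Phi_{t_m-1}\ge\mu\ell(m-1)(m-6).$$
Since $\mu\ge2$ and $m\sim T^{1/3}/2$, the proposition follows. △

## 3 The conditional sampled fictitious play algorithm

A *revision of action $i$ after step $t$* is the following random operation. Include each step $s\le t$ with $a_s=i$ in a sample $S$, independently with probability $1/2$, and output
$$\operatorname{argmax}_j\sum_{s\in S}g_s(j).$$
Ties are broken in favour of $i$, and then in favour of the least index. Each revision uses a fresh sample.

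**Algorithm CSFP.**

Choose $a_1$ arbitrarily.

FOR $t=1,2,\dots$

> Play $a_t$ and observe $g_t$.
>
> With probability $1/2$ put $a_{t+1}=a_t$. Otherwise let $a_{t+1}$ be the output of a revision of $a_t$.

ENDFOR

Let $Q_t(i,\cdot)$ be the distribution of the output of a revision of $i$ after step $t$, with $Q_0=I$. Then CSFP is a procedure with one move per step, and $P_t=(I+Q_t)/2$. The player never computes these matrices.

**Theorem 1.** *Let all $n$ players use CSFP, and let $0<\eta<1$. For each player, with probability at least $1-\eta$,*
$$R_T\le CnN^5\ln^2(NT)\sqrt{\Big(H_T+\ln\frac1\eta\Big)V_T}.\tag{4}$$

*Proof.* The proof uses four lemmas. Lemma 1 shows that one more observation usually changes the distribution of a sampled sum by a small relative amount, even on events of small probability. Lemma 2 bounds the regret by the total gain from revising each action in hindsight. Lemmas 3 and 4 show that this total is small.

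The first lemma combines an entropy increment argument, as used for random walks in [13], with the decomposition underlying Mineka's coupling [16].

**Lemma 1.** *Let $g_1,\dots,g_m\in\mathbb R^N$, $m\le T$, have at most $e^H$ distinct subset sums. Let $w_1,\dots,w_m$ be independent fair bits and $S_r=\sum_{s\le r}w_sg_s$. There are numbers $\gamma_r\ge0$ with*
$$\sum_{r=1}^m\gamma_r^2\le16H\ln(eT)\tag{5}$$
*such that, for every set $A\subseteq\mathbb R^N$ and every $0<\delta<1$,*
$$|\Pr\{S_r\in A\}-\Pr\{S_{r-1}\in A\}|\le\gamma_r,\tag{6}$$
$$|\Pr\{S_r\in A\}-\Pr\{S_{r-1}\in A\}|\le\gamma_r\sqrt{3\ln(2T/\delta)}\,\big(\Pr\{S_r\in A\}+\delta\big).\tag{7}$$

*Proof.* If $g_r=0$, put $\gamma_r=0$. We distribute the other indices, in increasing order, among initially empty blocks $B_1,B_2,\dots$. Write $S_B=\sum_{s\in B}w_sg_s$. Put $r$ into the first block $B$ for which the total variation distance between the laws of $S_B$ and $S_B+g_r$ exceeds $1/2$. An empty block always qualifies. Let $k_r\le r$ be the number of the chosen block, and set $\gamma_r=\sqrt{2/k_r}$.

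Let $F$ and $F'$ be these two laws. Inserting $r$ replaces $F$ by $\bar F=(F+F')/2$. Since $F'$ is a translate of $F$, the entropy increases by
$$\tfrac12\mathrm{KL}(F\,\|\,\bar F)+\tfrac12\mathrm{KL}(F'\,\|\,\bar F)\ge2(1/4)^2=1/8,$$
by Pinsker's inequality. The entropy of $S_B$ never exceeds $H$. Hence each block has at most $8H$ elements, and $\sum_r\gamma_r^2\le16H\sum_{k\le T}1/k$. This gives (5).

Now fix $r$ with $g=g_r\ne0$, put $k=k_r$, and consider the blocks just before $r$ is inserted. For $l<k$ the law $F$ of $S_{B_l}$ satisfies $\sum_x\min\{F(x),F(x+g)\}\ge1/2$. Choose $\theta\le1/2$ so that
$$\nu(x)=\theta\min\{F(x),F(x+g)\}$$
has total mass $1/4$. Then $F=\nu+\nu(\cdot-g)+\nu'$, where $\nu'$ is nonnegative and has mass $1/2$.

Take a fair bit $\chi_l$. Draw $Y_l$ from $4\nu$ if $\chi_l=1$, and from $2\nu'$ otherwise. Take another fair bit $\omega_l$, independent of $(\chi_l,Y_l)$. Then $Y_l+\chi_l\omega_lg$ has law $F$.

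The block sums are independent. So, without changing the joint law of $(w_r,S_r)$, we may write
$$S_r=Y+Xg,\qquad X=w_r+\sum_{l<k}\chi_l\omega_l.$$
Given $Y$ and the $\chi_l$, the variable $X$ is a sum of $M=1+\sum_{l<k}\chi_l$ independent fair bits, one of which is $w_r$. Put $Z=2X/M-1$. By the symmetry among these bits,
$$\Pr\{S_r\in A\}-\Pr\{S_{r-1}\in A\}=E\big((2w_r-1)1_A(S_r)\big)=E\big(Z\,1_A(S_r)\big).\tag{8}$$
Since $M-1$ is binomial with parameters $k-1$ and $1/2$, we have $EZ^2=E(1/M)\le2/k$. This proves (6).

For $0<\epsilon\le1$, Hoeffding's inequality gives
$$\Pr\{|Z|>\epsilon\}\le2Ee^{-M\epsilon^2/2}\le2\Big(\frac{1+e^{-\epsilon^2/2}}2\Big)^k\le2e^{-k\epsilon^2/6}.$$
The final bound also holds for $\epsilon>1$, because $|Z|\le1$. Take $\epsilon=\sqrt{6\ln(2T/\delta)/k}$, which is at least $1/T$. The absolute value of (8) is then at most
$$\epsilon\Pr\{S_r\in A\}+\delta/T\le\epsilon\big(\Pr\{S_r\in A\}+\delta\big).$$
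This is (7). △

Fix a player and a realized history. Apply Lemma 1, separately for each action $i$, to the vectors observed when $i$ was played. This assigns a number $\gamma_t$ to each step $t\le T$, and
$$\sum_{t=1}^T\gamma_t^2\le16NH_T\ln(eT).\tag{9}$$

The next lemma uses the "be the leader" argument of [14], in the form given for sampling in [15].

**Lemma 2.** *Put $D=4\sqrt{NH_TV_T\ln(eT)}$. For every history,*
$$R_T\le\sum_{t=1}^T\big((Q_t-I)g_t\big)(a_t)+D\le\sum_{t=1}^T\big((Q_{t-1}-I)g_t\big)(a_t)+2D.\tag{10}$$

*Proof.* Fix $i$ and renumber the vectors observed when $i$ was played as $g_1,\dots,g_m$. In the notation of Lemma 1, let $J_r=\operatorname{argmax}_jS_r(j)$, with ties broken as in a revision of $i$. Let $\pi_r$ be the law of $J_r$. We have
$$\max_jS_r(j)\le\max_jS_{r-1}(j)+w_rg_r(J_r).$$
Since $J_r=J_{r-1}$ when $w_r=0$,
$$E\big(w_rg_r(J_r)\big)=\pi_r\cdot g_r-\tfrac12\,\pi_{r-1}\cdot g_r.$$
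Summing over $r$ and using $E\max_jS_m(j)\ge\frac12\max_j\sum_rg_r(j)$, we obtain
$$\max_j\sum_rg_r(j)\le\sum_r\pi_r\cdot g_r+\sum_r(\pi_r-\pi_{r-1})\cdot g_r.$$

If the $r$th play of $i$ occurs at step $t$, then $\pi_r=Q_t(i,\cdot)$ and $\pi_{r-1}=Q_{t-1}(i,\cdot)$. Summing over $i$ gives
$$R_T\le\sum_t\big((Q_t-I)g_t\big)(a_t)+\sum_t\big((Q_t-Q_{t-1})g_t\big)(a_t).$$
By (6), (9) and the Cauchy–Schwarz inequality, the last sum is at most $\sum_tb_t\gamma_t\le D$. Both inequalities in (10) follow. △

We use the maximum norm for vectors and the induced norm for matrices, which is the largest absolute row sum. For stochastic matrices $P,P'$ and $\delta>0$, define their *relative distance*
$$\rho_\delta(P,P')=\sum_{i=1}^N\max_{j\ne i}\frac{|P(i,j)-P'(i,j)|}{P(i,j)+P'(i,j)+\delta}.$$

**Lemma 3.** *Let $P,P'$ be lazy $N\times N$ matrices. Let $K\ge2$ be an integer, $\delta=1/(2NK)$ and $\rho=\rho_\delta(P,P')$. For all $k\ge0$,*
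$$\|P^k(P-I)\|\le\frac{CN^2}{k+1}.\tag{11}$$
*For $0\le k<K$,*
$$\|P^k-P'^k\|\le CN^2(\ln N)\rho,\qquad\|P^k(P-I)-P'^k(P'-I)\|\le\frac{CN^3\rho}{k+1}.\tag{12}$$

The proof is in Appendix A. Neither irreducibility nor a bound on the mixing time is assumed.

In the next lemma, a matrix of player $p$ acts on a function of the profile through its $p$th argument.

**Lemma 4.** *Let each player $q$ use a procedure with one move per step, with matrices $P_{t,q}$. Let $f_1,\dots,f_T$ be nonrandom functions of the profile with $|f_t|\le b_t$, and put $f_t=0$, $b_t=0$ for $t>T$. For an integer $K\ge2$ and $\delta=1/(2NK)$ define*
$$c_t=\sum_{k=0}^{K-1}\frac{b_{t+k}}{k+1},\qquad\rho_t=\sum_{q=1}^n\rho_\delta(P_{t-1,q},P_{t,q}).$$
*Then, for each player $p$,*
$$\sum_{t=1}^T\big((P_{t,p}-I)f_t\big)(\mathbf a_t)\le M_T+CN^2\Big(c_1+\frac1K\sum_{t>K}b_t\Big)+CN^4\ln N\sum_{t=2}^Tc_t\rho_t.\tag{13}$$
*Here $EM_T=0$, and $M_T\le CN^2(\ln K)\sqrt{V_T\ln(1/\eta)}$ with probability at least $1-\eta$.*

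*Proof.* For lazy matrices $P_1,\dots,P_n$, let $\mathbf P=P_1\otimes\dots\otimes P_n$ and $A_k(\mathbf P)=\mathbf P^k(P_p-I)$. The operator $A_k(\mathbf P)$ is the tensor product of $P_p^k(P_p-I)$ and the matrices $P_q^k$, $q\ne p$. Our norm is multiplicative under tensor products, and stochastic matrices have norm one. So (11) gives
$$\|A_k(\mathbf P)\|\le\frac{CN^2}{k+1}.\tag{14}$$
Replacing the factors one at a time and using (11) and (12), we get, for $k<K$,
$$\|A_k(\mathbf P)-A_k(\mathbf P')\|\le\frac{CN^4\ln N}{k+1}\sum_q\rho_\delta(P_q,P'_q).\tag{15}$$

Define the function of the profile
$$h_t[\mathbf P]=\sum_{k=0}^{K-1}A_k(\mathbf P)f_{t+k}.$$
Then $h_{T+1}[\mathbf P]=0$, and
$$(P_p-I)f_t=h_t[\mathbf P]-\mathbf Ph_{t+1}[\mathbf P]+A_K(\mathbf P)f_{t+K}.$$
Let $\mathbf P_t$ be the tensor product of the matrices used after step $t$. Evaluate the last identity at $\mathbf P_t$ and $\mathbf a_t$, and sum over $t$. The left side of (13) equals
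$$h_1[\mathbf P_1](\mathbf a_1)+\sum_{t=1}^T\big(A_K(\mathbf P_t)f_{t+K}\big)(\mathbf a_t)+\sum_{t=2}^T\big(h_t[\mathbf P_t]-h_t[\mathbf P_{t-1}]\big)(\mathbf a_t)+M_T,$$
where
$$M_T=\sum_{t=2}^T\Big(h_t[\mathbf P_{t-1}](\mathbf a_t)-\big(\mathbf P_{t-1}h_t[\mathbf P_{t-1}]\big)(\mathbf a_{t-1})\Big).$$
Bounding the first two terms by (14) and the third by (15) gives (13).

Given the history up to step $t-1$, the function $h_t[\mathbf P_{t-1}]$ is fixed and $\mathbf a_t$ has law $\mathbf P_{t-1}(\mathbf a_{t-1},\cdot)$. Thus $M_T$ is a sum of martingale differences. By (14), the $t$th difference is bounded by $CN^2c_t$. The triangle inequality in $\ell_2$ gives
$$\Big(\sum_tc_t^2\Big)^{1/2}\le\ln(eK)\sqrt{V_T}.\tag{16}$$
The bound on $M_T$ now follows from the Azuma–Hoeffding inequality. △

We can now complete the proof of Theorem 1. Apply Lemma 4 with $f_t=u_{t,p}$ and $K=T$, so that the sum over $t>K$ in (13) vanishes.

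For each player, $P_t$ differs from $P_{t-1}$ only in row $a_t$. Apply (7) to the set of vectors for which a revision of $a_t$ outputs $j$. This gives
$$\rho_\delta(P_{t-1},P_t)\le\gamma_t\sqrt{3\ln(4NT^2)}.$$
By (9) and the triangle inequality over the players, on every history
$$\Big(\sum_t\rho_t^2\Big)^{1/2}\le Cn\sqrt{NH_T}\,\ln(NT).$$
Together with (16), this gives
$$\sum_tc_t\rho_t\le Cn\sqrt{NH_TV_T}\,\ln^2(NT),\qquad c_1\le\ln(eT)\sqrt{V_T}.$$
Finally, $\big((Q_{t,p}-I)g_{t,p}\big)(a_{t,p})=2\big((P_{t,p}-I)u_{t,p}\big)(\mathbf a_t)$. The first inequality of (10), the bound (13) and $\ln N\le\sqrt N$ yield (4). Theorem 1 is proved. △

We record three consequences. The last concerns unbounded payoffs. There we normalize the regret by the volume $v_T$ instead of $T$, as V'yugin [21] does for external regret.

**Corollary 1.** *Let all players use CSFP.*

*(i) In any fixed game, almost surely, the empirical distribution of play is an $O(T^{-1/2}\ln^{5/2}T)$-correlated equilibrium as $T\to\infty$.*

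*(ii) Let the payoffs be arbitrary real numbers in $[0,1]$, and let each player round $g_t$ down to multiples of $2^{-\lceil\log_2t\rceil}$ before storing it. Then for each player, with probability at least $1-\eta$,*
$$R_T\le CnN^{11/2}\ln^2(NT)\sqrt{T\ln(T/\eta)}.$$

*(iii) Let the payoffs be integers and $\sqrt{V_T\ln(T+v_T)}\,\ln^2T=o(v_T)$. Then $R_T/v_T\to0$ almost surely.*

*Proof.* For (i) and (iii), use (1) and (2) respectively, take $\eta=T^{-2}$, and apply the Borel–Cantelli lemma. For (ii), apply Theorem 1 to the rounded payoff functions, with $H_T=N\ln(2T^2+1)$. Rounding changes the regret by at most $\sum_{t\le T}1/t$. △

The condition in (iii) holds for $b_t=t^\alpha$ with any $\alpha\ge0$, and for $b_t=\exp(t^\alpha)$ with $0<\alpha<1/2$.

We now consider one player facing arbitrary opponents. The vector $g_t\in[0,b_t]^N$ may depend on the whole past, but not on the randomness used to choose $a_t$. The numbers $b_t$ and $H_T$ are, as before, bounds valid for every history.

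In this case we let the player choose $a_t$, for $t\ge2$, as follows. Draw $k$ uniformly from $\{0,\dots,\lceil\sqrt t\rceil-1\}$. Starting from $a_{t-1}$, make $k$ successive revisions, each applied to the output of the previous one, and play the result. Averaging over iterates in place of a fixed point is a standard device; it is used for regret minimization in [22].

**Theorem 2.** *Against arbitrary opponents, this algorithm satisfies, with probability at least $1-\eta$,*
$$R_T\le9\sqrt{NH_TV_T\ln(eT)}+\sqrt{2V_T\ln(1/\eta)}.$$

*Proof.* Put $K=\lceil\sqrt t\rceil$. Given the past and $g_t$, the expectation of $\big((Q_{t-1}-I)g_t\big)(a_t)$ is
$$\frac1K\sum_{k=0}^{K-1}\big(Q_{t-1}^k(Q_{t-1}-I)g_t\big)(a_{t-1})=\frac1K\big((Q_{t-1}^K-I)g_t\big)(a_{t-1})\le\frac{b_t}{\sqrt t}.$$
For $t=1$ the variable is zero. These bounds sum to at most $\sqrt{V_T\ln(eT)}$, and the $t$th variable lies in $[-b_t,b_t]$. Lemma 2 holds for every history, so the Azuma–Hoeffding inequality and the second bound in (10) complete the proof. △

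In particular, in any fixed game this player has $R_T/T\to0$ almost surely, whatever the other players do.

## 4 Two examples: regret matching and power iteration

Lemma 4 does not depend on the sampling rule. We first apply it to the procedure of Hart and Mas-Colell.

**Theorem 3.** *Let the payoffs lie in $[0,1]$, and let all players use regret matching (3). For each player, with probability at least $1-\eta$,*
$$R_T\le C\sqrt{\mu n}\,N^{7/2}\,T^{3/4}\ln(T/\eta).$$

*Proof.* Put $\Phi_t=\sum_{i,j}(R_t(i,j)^+)^2$. By convexity and (3),
$$\Phi_t-\Phi_{t-1}\le2\sum_jR_t(a_t,j)^+\big(g_t(j)-g_t(a_t)\big)=2\mu t\big((P_t-I)g_t\big)(a_t).$$
Hence $\Phi_T/(2\mu T)$ is at most the left side of (13) with $f_t=(t/T)u_{t,p}$.

Take $K=\lceil\sqrt T\rceil$ and $b_t=1$ for $t\le T$, so that $c_t\le\ln(eK)$. Each off-diagonal entry of $P_t$ differs from that of $P_{t-1}$ by at most $2/(\mu t)$. Since $\mu\ge N$,
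$$\rho_t\le\frac{2nN}{\mu t\delta}\le\frac{4nNK}t.$$
Lemma 4 gives $\Phi_T\le C\mu nN^6T^{3/2}\ln^2(T/\eta)$ with probability at least $1-\eta$. It remains to note that $R_T\le\sqrt{N\Phi_T}$. △

Our second example is the algorithm of Blum and Mansour [4], with the stationary distribution replaced by one lazy power iteration. The player keeps a mixed action $x_t$, starting from a point mass. After observing $g_t\in[0,1]^N$, the player sets
$$W_t(i,j)=\sum_{s\le t}x_s(i)g_s(j),\qquad Q_t(i,j)=\frac{e^{\epsilon W_t(i,j)}}{\sum_le^{\epsilon W_t(i,l)}},\qquad x_{t+1}=x_t\,\frac{I+Q_t}2.$$
A step takes $O(N^2)$ operations.

**Corollary 2.** *For $\epsilon=(N^3T\ln T)^{-1/2}$ and every sequence of payoff vectors,*
$$\sum_i\max_jW_T(i,j)-\sum_{t=1}^Tx_t\cdot g_t\le CN^{5/2}(\ln N)\sqrt{T\ln T}.$$

*Proof.* The function $\epsilon^{-1}\ln\sum_je^{\epsilon W(i,j)}$ is convex, and its gradient at $W_t$ is $Q_t(i,\cdot)$. Its increment at step $t$ is therefore at most $x_t(i)(Q_tg_t)(i)$. Hence the left side is at most
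$$\frac{N\ln N}\epsilon+\sum_tx_t(Q_t-I)g_t.$$

For a given payoff sequence, the matrices $P_t=(I+Q_t)/2$ are nonrandom, and $x_t$ is the law at time $t$ of the Markov chain they define. At step $t$ the entries of row $i$ of $Q_t$ change by a factor between $e^{-\epsilon x_t(i)}$ and $e^{\epsilon x_t(i)}$, so $\rho_t\le\epsilon$. Take expectations in (13) with $n=1$, $f_t=g_t$ and $K=T$. The last sum is then at most $CN^2\ln T+C\epsilon TN^4\ln N\ln T$. Substituting $\epsilon$ proves the claim. △

The mixed actions are deterministic functions of the past payoffs, so this bound also holds when the payoffs are chosen adaptively.

## 5 Conclusion

We have shown that sampling from one's own past is sufficient for small swap regret. One sampled best response per step, combined with inertia, gives the optimal exponent $1/2$ in the model of Section 2, which includes self-play and oblivious opponents. More revisions give the same exponent against arbitrary opponents. In both cases the player computes neither a stationary distribution nor a mixed action.

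Several questions remain open. We have not optimized the power of $N$ in Theorem 1, and it is far from the $\sqrt{N\ln N}$ attainable with fixed points. What is the best dependence on $N$ for a procedure with one move per step?

Proposition 1 and Theorem 3 place the worst-case exponent of regret matching between $2/3$ and $3/4$. Its exact value is unknown. Our lower bound uses varying payoffs, and the exponent for self-play in a fixed game may be smaller.

Finally, Theorem 2 uses about $\sqrt t$ revisions at step $t$. We do not know whether a sampling procedure can attain the square-root rate against arbitrary opponents with a number of revisions that does not grow with $t$.

## Appendix A. Proof of Lemma 3

Put $L=I-P$ and $G(s)=(sI+L)^{-1}$ for complex $s$, and define $G'(s)$ from $P'$ in the same way. We first bound this resolvent, then compare $G$ with $G'$ on the positive axis, and finally apply Cauchy's formula. The imaginary unit is denoted by $\mathrm i$.

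**A bound on the resolvent.** Let
$$\lambda(s)=\min\{\|(sI+L)f\|:\ f\in\mathbb C^N,\ \|f\|=1\}.$$
This function is 1-Lipschitz, $\lambda(\bar s)=\lambda(s)$, and $\|G(s)\|=1/\lambda(s)$ when $\lambda(s)>0$. Since $P=(I+Q)/2$ for a stochastic matrix $Q$,
$$\lambda(s)\ge|s+\tfrac12|-\tfrac12\ge\operatorname{Re}s.\tag{17}$$

We claim that for real $\omega$
$$\lambda(\mathrm i\omega)\ge\frac{|\omega|}{4N}.\tag{18}$$
The argument is a quantitative form of the polygon argument used by Dmitriev and Dynkin [8] to locate eigenvalues. Suppose that $\omega>0$, $\|f\|=1$ and $\|(\mathrm i\omega I+L)f\|=\epsilon\omega$ with $\epsilon<1/(4N)$. Define
$$\varphi(\alpha)=\max_j\operatorname{Re}(e^{-\mathrm i\alpha}f_j).$$
If $j$ attains this maximum, then $\operatorname{Re}(e^{-\mathrm i\alpha}(Lf)_j)\ge0$, and therefore $\operatorname{Re}(\mathrm ie^{-\mathrm i\alpha}f_j)\le\epsilon$.

The convex hull of the points $f_j$ has at most $N$ vertices. So the circle of angles splits into at most $N$ arcs, on each of which one index $j$ attains the maximum. Inside each arc, $\varphi'\ge-\epsilon$ and $\varphi''=-\varphi$. The function $\varphi$ is continuous and periodic with maximum $1$, so $\varphi\ge1-2\pi\epsilon>1/5$ everywhere.

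On an arc with right endpoint $\alpha_1$ it follows that $\varphi'(\alpha)\ge-\epsilon+(\alpha_1-\alpha)/5$. Let $\theta_l$ be the lengths of the arcs. Integrating around the circle,
$$0\ge-2\pi\epsilon+\frac1{10}\sum_l\theta_l^2\ge-2\pi\epsilon+\frac{4\pi^2}{10N}.$$
Thus $\epsilon\ge\pi/(5N)$, a contradiction. This proves (18).

Next we show that
$$\lambda(s)\ge\frac{|s|}{17N}\qquad\text{whenever }|1+s|\ge1.\tag{19}$$
Put $x=\operatorname{Re}s$. By (18) and the Lipschitz property, $\lambda(s)\ge|s|/(4N)-2|x|$. This proves (19) when $|x|\le|s|/(16N)$. When $x>|s|/(16N)$, use (17).

In the remaining case, $|1+s|\ge1$ gives $|s|^2\ge-2x>|s|/(8N)$, so $|s|>1/(8N)$. By (17),
$$\lambda(s)\ge\frac{x+|s|^2}{|s+\frac12|+\frac12}\ge\frac{|s|^2}{2(1+|s|)}\ge\frac{|s|}{2+16N}\ge\frac{|s|}{17N}.$$

**Comparison on the positive axis.** We prove that for real $\sigma\ge N\delta$
$$\|G'(\sigma)-G(\sigma)\|\le\frac{8\rho}\sigma.\tag{20}$$
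This is an entrywise perturbation bound of the kind known for stationary distributions [18]. The matrices $\sigma G(\sigma)$ and $\sigma G'(\sigma)$ are stochastic, so (20) is immediate if $\rho\ge1/2$.

Assume $\rho<1/2$, and put $\Delta=P'-P$. Let $r_i$ be the contribution of row $i$ to $\rho$. Using $P(i,j)+P'(i,j)=2\min\{P(i,j),P'(i,j)\}+|\Delta(i,j)|$, we obtain
$$|\Delta(i,j)|\le4r_i\big(\tilde P(i,j)+\delta\big),\qquad j\ne i,\tag{21}$$
for every matrix $\tilde P$ on the segment from $P$ to $P'$. Let $\tilde G=((1+\sigma)I-\tilde P)^{-1}$. Its derivative along the segment is $\tilde G\Delta\tilde G$. It suffices to prove $\|\sigma\tilde G\Delta\tilde G\|\le8\rho$.

Run the chain $\tilde P$ up to an independent time $\tau\ge0$ with $\Pr\{\tau\ge k\}=(1+\sigma)^{-k}$. If it starts from $j$, its position at time $\tau$ has law $\sigma\tilde G(j,\cdot)$. Fix $i$, and let $\psi_j$ be the probability that it visits $i$ by time $\tau$. Let $\|g\|\le1$ and $f=\sigma\tilde Gg$. The Markov property and the lack of memory of $\tau$ give
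$$\tilde G(j,i)=\psi_j\tilde G(i,i),\qquad|f_j-f_i|\le2(1-\psi_j).$$
The $(i,i)$ entry of the identity $((1+\sigma)I-\tilde P)\tilde G=I$ reads
$$\tilde G(i,i)\Big(\sigma+\sum_j\tilde P(i,j)(1-\psi_j)\Big)=1.$$
The rows of $\Delta$ sum to zero. By (21) and $N\delta\le\sigma$,
$$|(\Delta f)_i|=\Big|\sum_{j\ne i}\Delta(i,j)(f_j-f_i)\Big|\le8r_i\Big(N\delta+\sum_j\tilde P(i,j)(1-\psi_j)\Big)\le\frac{8r_i}{\tilde G(i,i)}.$$
Since $0\le\tilde G(j,i)\le\tilde G(i,i)$, we get $\|\tilde G\Delta f\|\le8\sum_ir_i=8\rho$. This proves (20).

**The contour integral.** Inequality (19) is Ritt's resolvent condition, and passing from it to bounds on powers by a contour integral is standard; see [17]. We give the details in order to keep the dependence on $N$ and to compare two matrices.

Put $m=k+1$ and $c=1/200$. For $|\theta|\le\pi$ define
$$z_0(\theta)=e^{1/m+\mathrm i\theta},\qquad z(\theta)=z_0(\theta)e^{-c|\theta|/N}.$$
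Let $\Gamma$ be the closed curve $z(\theta)$. We have $|z_0-1|\ge\max\{1/m,\,2|\theta|/\pi\}$. Every point $z'$ of the radial segment from $z(\theta)$ to $z_0(\theta)$ satisfies
$$|z'-z_0|\le\frac{ec|\theta|}N\le\frac{|z_0-1|}{34N}.$$
By (19) and the Lipschitz property, $\lambda(z'-1)\ge|z_0-1|/(34N)>0$. The eigenvalues of $P$ lie in the closed unit disc and avoid these segments, so they lie inside $\Gamma$. The same holds for $P'$.

On $\Gamma$, with $s=z-1$, we have $\frac12|z_0-1|\le|s|\le2|z_0-1|$. Consequently,
$$\|G(s)\|,\ \|G'(s)\|\le\frac{68N}{|s|},\qquad|s|\ge\max\Big\{\frac1{2m},\frac{|\theta|}\pi\Big\}.\tag{22}$$
Also $|z|^k\le3e^{-cm|\theta|/N}$ and $|dz/d\theta|\le3$. Substituting $y=m|\theta|$, we obtain
$$\oint_\Gamma|z|^k\,|dz|\le\frac{CN}m,\qquad\oint_\Gamma\frac{|z|^k}{|s|}\,|dz|\le C\int_0^\infty\frac{e^{-cy/N}}{\max\{1,y\}}\,dy\le C\ln N.\tag{23}$$

Since $G(s)=(zI-P)^{-1}$, Cauchy's formula gives
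$$P^k=\frac1{2\pi\mathrm i}\oint_\Gamma z^kG(s)\,dz,\qquad P^k(P-I)=\frac1{2\pi\mathrm i}\oint_\Gamma z^ks\,G(s)\,dz.\tag{24}$$
The bound (11) follows from (22)–(24).

Now let $k<K$ and $\sigma=|s|$. By (22), $\sigma\ge1/(2K)=N\delta$ on $\Gamma$. The resolvent identities
$$G'(s)-G(s)=G'(s)\Delta G(s),\qquad G(s)=G(\sigma)\big(I+(\sigma-s)G(s)\big),$$
together with the second identity for $G'$, give
$$G'(s)-G(s)=\big(I+(\sigma-s)G'(s)\big)\big(G'(\sigma)-G(\sigma)\big)\big(I+(\sigma-s)G(s)\big).$$
By (20) and (22), $\|G'(s)-G(s)\|\le CN^2\rho/|s|$ on $\Gamma$. Subtracting the formulas (24) for $P$ and $P'$ and using (23) proves both bounds in (12). △

## References

[1] I. Anagnostides, C. Daskalakis, G. Farina, M. Fishelson, N. Golowich, T. Sandholm. Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. *STOC*, 2022.

[2] M. Benaïm, O. Raimond. A class of self-interacting processes with applications to games and reinforced random walks. *SIAM J. Control Optim.* 48, 2010.

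[3] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[4] A. Blum, Y. Mansour. From external to internal regret. *J. Machine Learning Research* 8, 2007.

[5] A. Cahn. General procedures leading to correlated equilibria. *Int. J. Game Theory* 33, 2004.

[6] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[7] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. *STOC*, 2024.

[8] N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.

[9] D. Foster, R. Vohra. Regret in the on-line decision problem. *Games and Economic Behavior* 29, 1999.

[10] A. Greenwald, Z. Li, W. Schudy. More efficient internal-regret-minimizing algorithms. *COLT*, 2008.

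[11] J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* 3, 1957.

[12] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 2000.

[13] V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.

[14] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Computer and System Sciences* 71, 2005.

[15] Z. Li, A. Tewari. Sampled fictitious play is Hannan consistent. *Games and Economic Behavior* 109, 2018. arXiv:1610.01687.

[16] J. Mineka. A criterion for tail events for sums of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 25, 1973.

[17] B. Nagy, J. Zemánek. A resolvent condition implying power boundedness. *Studia Math.* 134, 1999.

[18] C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 1993.

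[19] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

[20] G. Stoltz, G. Lugosi. Internal regret in on-line portfolio selection. *Machine Learning* 59, 2005.

[21] V. V'yugin. Online learning in case of unbounded losses using the follow perturbed leader algorithm. arXiv:1008.4232, 2010.

[22] B. H. Zhang, I. Anagnostides, G. Farina, T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. *NeurIPS*, 2024.
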